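# The Minimax Local Convergence Rate for Systems of Nonlinear Equations with Columnwise Lipschitz Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu obtained $(n-1)$-step q-quadratic convergence for a column-secant method that uses two function values per iteration, assuming that column $i$ of the Jacobian has Lipschitz constant $\alpha_i$. We determine the best possible rate under this Lipschitz condition. Put $a=\epsilon(\alpha_1,\dots,\alpha_n)$. Suppose that the starting point is within $\epsilon$ of the zero, that the initial matrix, normalized to the identity, has column errors at most $a_i$, and that $\|a\|\le 1/128$. Then the least worst-case error of a deterministic method using $k\ge1$ function values lies between $\epsilon M_k(ca)$ and $\epsilon M_k(Ca)$. Here $M_k$ is an explicit function and $c,C$ are absolute constants. No relation between $k$ and $n$ and no decay of the $\alpha_i$ is required. The upper bound is attained by a weighted secant method with one function value and $O(n^2)$ operations per iteration, whose weights are computed from $\epsilon$ and the $\alpha_i$. With weights that need no problem constants, the method is locally q-superlinear and $(n+2)$-step q-quadratic under the hypotheses of Li and Liu.

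**Key Words.** nonlinear equations, secant update, q-convergence, minimax error, lower bound.

**AMS(MOS) subject classification.** 65H10, 65Y20

## 1. Introduction.

We study the local solution of

$$F(x)=0,\tag{1.1}$$

where $F:\Omega\to R^n$ is continuously differentiable on an open convex set $\Omega\subset R^n$ and has a zero $x^*$ with $F'(x^*)$ nonsingular. We are given a point $x_0$ and a matrix $B_0\approx F'(x_0)$, and after that only values of $F$ are available. The usual methods have the form

$$x_{k+1}=x_k-B_k^{-1}F(x_k).\tag{1.2}$$

Li and Liu [10] analyzed such methods under the condition

$$\|(F'(x)-F'(y))e_i\|\le\alpha_i\|x-y\|,\qquad x,y\in\Omega,\quad 1\le i\le n.\tag{1.3}$$

We number the variables so that $\alpha_1\ge\dots\ge\alpha_n\ge0$, and assume that $\alpha=(\sum\alpha_i^2)^{1/2}>0$. Let $\tau_m$ be the positive root of $t^{m+1}-t^m-1=0$. The main result of [10] is that the column-secant modification of successive column correction (CSSCC) is $(n-1)$-step q-quadratic, with r-order at least $\tau_{n-2}$. Each iteration uses two function values.

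Several other asymptotic results are known. Broyden's method is $2n$-step q-quadratic (Gay [4]). The sequential secant method has r-order at least $\tau_n$ if its points stay uniformly in general position; see Ortega and Rheinboldt [15] and Jankowska [8], and Martínez [12] for safeguards. Griewank, Schlenkrich and Walther [7] obtained $\tau_n$ without that assumption by using adjoint derivatives. Brent, Winograd and Wolfe [3] bounded the order of all methods for one equation.

An order says little when $k$ is smaller than $n$ or comparable to it. For that range, Lin, Ye and Zhang [11] proved a bound of the form $(q/\sqrt k)^k$ for Broyden's method. Griewank [6] related the speed of Broyden-like methods to the singular values of the initial Jacobian error, and Moret [13] bounded GMRES residuals for linear equations by products of singular values. Kumada, Marumo and Takeda [9] recently gave explicit doubly exponential bounds for strongly convex minimization, using Hessian eigenpairs. To our knowledge, the best error obtainable from $k$ function values under (1.3) has not been determined.

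We determine it for deterministic methods, up to an absolute factor in the constants $\alpha_i$. The setting is that $\|x_0-x^*\|\le\epsilon$, the matrix $B_0=I$ has column errors at most $\alpha_i\epsilon$, and $\alpha\epsilon\le1/128$. The result, Theorem 4.4, holds for all $k$, $n$ and $\alpha_1,\dots,\alpha_n$. The rate comes from merging two decreasing lists: the singular values of the initial Jacobian error, and the earlier errors multiplied by $\alpha$. The relative error after $k$ values is governed by the product of the $k$ largest entries.

Section 2 recalls the CSSCC result and defines the rate. Section 3 contains the method and its convergence theory. Section 4 proves the lower bound and the main theorem. Section 5 gives examples and comparisons, and section 6 discusses limitations.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{sv}_i(M)$ for the $i$th largest singular value and $\mathrm{vol}(M)=\det(M^TM)^{1/2}$. The constants $c,C>0$ are absolute and may change from line to line.

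## 2. The CSSCC method and the rate function.

An iteration of the CSSCC method replaces one column of $B_k$ by a finite difference with increment $h_k$. It then changes the next column to satisfy the secant equation, provided that the corresponding component of the last step passes a size test.

Theorems 4.2 and 4.3 of [10] assume (1.3) and that $\|x_0-x^*\|$, $\|B_0-F'(x_0)\|_F$ and the $h_k$ are small. For $|h_k|=O(\|F(x_k)\|)$ they assert q-superlinear convergence and the two rates quoted above. The proofs use [10, Lemma 4.1], where the size test is assumed to succeed at every step.

To speak of a best rate we need a class of problems. Replacing $F$ by $B_0^{-1}F$ and translating, we take $B_0=I$ and $x_0=0$. Let $\alpha\epsilon\le1/128$. Let $\mathcal F$ consist of all $F$ that satisfy (1.3) on $R^n$, have a zero $x^*$ with $\|x^*\|\le\epsilon$, and satisfy

$$\|(B_0-F'(x_0))e_i\|\le\alpha_i\epsilon,\qquad 1\le i\le n.\tag{2.1}$$

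Condition (2.1) is the accuracy guaranteed by finite differences with increments at most $2\epsilon$ [10, Lemma 2.1]. On the ball $\|x\|\le\epsilon$ we have $\|F'(x)-I\|\le2\alpha\epsilon$, so the zero is unique there.

A *deterministic method with $k$ values* evaluates $F$ at points $p_0,\dots,p_{k-1}$ and returns a point $p_k$. Each $p_j$ may be any function of $\epsilon$, the $\alpha_i$ and the earlier values. Define

$$\mathrm{Err}_k=\inf_{\text{methods}}\ \sup_{F\in\mathcal F}\|p_k-x^*\|.$$

A *profile* is a sequence $\sigma_1\ge\dots\ge\sigma_n\ge0$, continued by zeros. For a profile $\sigma$ and $\eta\ge0$, define $R_k=R_k(\sigma,\eta)$ by

$$R_0=1,\qquad R_k=\max_{0\le m\le k}\ \sigma_1\cdots\sigma_m\prod_{j=0}^{k-m-1}(\eta R_j).\tag{2.2}$$

We call $\sigma$ *admissible* for a profile $a$ if $\sum_{l\ge i}\sigma_l^2\le\sum_{l\ge i}a_l^2$ for every $i$. The rate function is

$$M_k(a)=\max\{R_k(\sigma,\|a\|):\ \sigma\text{ admissible for }a\}.\tag{2.3}$$

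**LEMMA 2.1.** *$R_k$ is nondecreasing in $\sigma$ and $\eta$, and $R_k(\kappa\sigma,\kappa\eta)\le\kappa^kR_k(\sigma,\eta)$ for $0<\kappa\le1$. If $\theta=\max\{\sigma_1,\eta\}\le1$, then $R_{k+1}\le\theta R_k$, and $R_k$ is the product of the $k$ largest among $\sigma_1,\sigma_2,\dots,\eta R_0,\eta R_1,\dots$.*

*Proof.* The first two assertions follow by induction. From a product competing for $R_{k+1}$, delete $\sigma_m$ if $m\ge1$, and delete $\eta R_k$ if $m=0$. What remains competes for $R_k$, so by induction $R_{k+1}\le\theta R_k$. Both lists are therefore nonincreasing, which gives the last assertion. ∎

The next lemma shows that powers of $k$ attached to the second list are harmless.

**LEMMA 2.2.** *For each $C_0\ge1$ there is $\lambda\ge1$ such that the following hold for every finite or infinite sequence $t_k\ge0$.*

*(a) If $t_0\le1$ and $t_k\le C_0^k\max_m\sigma_1\cdots\sigma_m\prod_{j<k-m}(k^4\eta t_j)$ for $k\ge1$, then $t_k\le R_k(\lambda\sigma,\lambda\eta)$.*

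*(b) If $t_0\ge1$ and $t_k\ge C_0^{-k}\max_m\sigma_1\cdots\sigma_m\prod_{j<k-m}(k^{-4}\eta t_j)$ for $k\ge1$, then $t_k\ge R_k(\sigma/\lambda,\eta/\lambda)$.*

*Proof.* For $p\ge0$ we have $4p\log_2k-p(p-1)/2\le(4\log_2k+1/2)^2/2$. Hence $\prod_{j<p}(k^42^{-j})\le C_1^k$ with $C_1\ge1$ absolute. Take $\lambda=2C_0C_1$. Each product in (2.2) has $k$ factors, so induction gives $t_k\le2^{-k}R_k(\lambda\sigma,\lambda\eta)$ in case (a) and $t_k\ge2^kR_k(\sigma/\lambda,\eta/\lambda)$ in case (b). ∎

## 3. A weighted secant method.

The update below is recursive weighted least squares applied to all earlier secant equations. Estimating a Jacobian in this manner is an established idea; see Thomas [16] and Bierlaire, Crittin and Thémans [2]. Our contribution is the choice of weights and the analysis.

**ALGORITHM 3.1.** *Given $x_0$, $B_0$, a scalar $L>0$ and $D=\mathrm{diag}(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n\ge0$, set $P_0=D^2$.*

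*At each step $k\ge0$:*

1. *If $F(x_k)=0$, stop. All later iterates are understood to equal $x_k$.*
2. *Solve $B_ks_k=-F(x_k)$. Set $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$.*
3. *With $\omega_k=s_k^TP_ks_k+(k+1)^4L^2\|s_k\|^4$, set*
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)(P_ks_k)^T}{\omega_k},\qquad P_{k+1}=P_k-\frac{P_ks_k(P_ks_k)^T}{\omega_k}.$$

A step needs one new function value. With the QR update of Gill, Golub, Murray and Saunders [5], it needs $O(n^2)$ operations. Multiplying $D$ and $L$ by a common positive factor does not change the iterates.

Put $J=F'(x^*)$, $E=J^{-1}B_0-I$ and $r_k=\|x_k-x^*\|$. We assume that the ball $\|x-x^*\|\le\epsilon$ lies in $\Omega$ and contains $x_0$. We also assume that, for $x$ in this ball and all $v$,

$$\|J^{-1}F'(x)-I\|\le L\|x-x^*\|,\qquad\|Ev\|\le\|Dv\|,\qquad d_1\le\tfrac1{16},\quad L\epsilon\le\tfrac1{16}.\tag{3.1}$$

Multiplying $F$ and $B_0$ by $J^{-1}$ leaves the iterates unchanged, so in the analysis we take $J=I$. For the steps that are performed, set

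$$u_k=\frac{s_k}{\|s_k\|},\qquad\nu_k=\frac{y_k-s_k}{\|s_k\|},\qquad w_k=(k+1)^2L\|s_k\|.$$

Let $f_0,f_1,\dots$ be the standard basis of $\ell^2$. In $R^n\oplus\ell^2$ put $\iota v=(Dv,0)$ and $\hat u_k=(Du_k,w_kf_k)$. Let $\Pi_k$ be the orthogonal projector onto the complement of $\hat u_0,\dots,\hat u_{k-1}$. Let $b_k=\Pi_k\hat u_k$ and $q_k=b_k/\|b_k\|$, so that the $q_k$ are orthonormal.

By (3.1), $E=T_1D$ with $\|T_1\|\le1$. Define $T=[T_1,T_2]$ by $T_2f_j=-\nu_j/w_j$, with a zero column for a step that is not performed. Put $z_k=\|Tq_k\|$.

**LEMMA 3.1.** *Under (3.1) the algorithm is well defined, $r_{k+1}\le r_k/7$, $\|T_2f_j\|\le(j+1)^{-2}$ and $\|T\|\le3/2$. The $w_k$ decrease, $w_0\le1/14$, and*

$$F(x_{k+1})=-\|s_k\|\,Tb_k,\qquad r_{k+1}\le\tfrac43z_k\|b_k\|\,r_k.\tag{3.2}$$

*Proof.* We prove by induction also that

$$B_k=I+T\Pi_k\iota,\qquad P_k=\iota^T\Pi_k\iota.\tag{3.3}$$

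This is true for $k=0$. At index $k$, formula (3.3) involves only the columns $T_2f_j$ with $j<k$. Since $1+\sum(j+1)^{-4}<9/4$, it gives $\|B_k-I\|\le3/32$. Also $\|F(x_k)-(x_k-x^*)\|\le Lr_k^2/2\le r_k/32$. Therefore

$$r_{k+1}\le\frac{3/32+1/32}{1-3/32}\,r_k\le\frac{r_k}7,\qquad\frac67r_k\le\|s_k\|\le\frac87r_k.\tag{3.4}$$

Thus $\|\nu_k\|\le L(r_k+r_{k+1})/2\le L\|s_k\|$, which bounds $T_2f_k$.

The vector $b_k$ is the orthogonal sum of $\Pi_k\iota u_k$ and $(0,w_kf_k)$. Hence

$$\|b_k\|^2=\frac{\omega_k}{\|s_k\|^2},\qquad\iota^Tb_k=P_ku_k,\qquad Tb_k=\frac{B_ks_k-y_k}{\|s_k\|}=-\frac{F(x_{k+1})}{\|s_k\|}.$$

Together with $\Pi_{k+1}=\Pi_k-q_kq_k^T$, these identities give (3.3) for $k+1$. The remaining assertions follow from (3.4) and $r_{k+1}\le\frac{32}{31}\|F(x_{k+1})\|$. ∎

For $S\subset\{0,\dots,k-1\}$, let $U_S$ have the columns $u_j$, $j\in S$. Expanding the Gram determinant of $\hat u_0,\dots,\hat u_{k-1}$ gives

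$$\prod_{j<k}\|b_j\|^2=\sum_S\mathrm{vol}(DU_S)^2\prod_{j<k,\ j\notin S}w_j^2.\tag{3.5}$$

This already bounds the error in terms of the $d_i$. A sharp bound needs the singular values of $E$ instead. Define the profile $\sigma$ by letting $\sigma_i^2$ be the eigenvalues of

$$H=E^TE+\mathrm{diag}(d_i^2/i^4).\tag{3.6}$$

**LEMMA 3.2.** *Assume (3.1), $k\ge1$ and $x_k\ne x^*$. If $S\subset\{0,\dots,k-1\}$ has $m$ elements, then*

$$\mathrm{vol}(DU_S)\prod_{j<k}z_j\le C^kk^{2(k-m)}\sigma_1\cdots\sigma_m.$$

*Proof.* We may assume $m\ge1$ and $\mathrm{vol}(DU_S)>0$. Put $\Delta(M)=\prod_i(1+k^2\mathrm{sv}_i(M))$. Rotfel'd's inequality [1, Chapter IV] states that $M\mapsto\sum_i\psi(\mathrm{sv}_i(M))$ is subadditive when $\psi\ge0$ is concave and $\psi(0)=0$. Hence $\Delta(M+M')\le\Delta(M)\Delta(M')$. In particular, if the columns $j=0,\dots,k-1$ of $M$ have norms at most $(j+1)^{-2}$, then

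$$\Delta(M)\le\prod_{j=1}^k\frac{2k^2}{j^2}\le(2e^2)^k.\tag{3.7}$$

Let $Y$ have the columns $z_{j-1}u_j$, $0\le j<k$, where $z_{-1}=1$. For $j\ge1$, the identity $s_j=F(x_{j+1})-F(x_j)-\|s_j\|\nu_j$ and (3.2) give

$$z_{j-1}u_j=\frac{\|F(x_j)\|}{\|s_j\|}Tq_{j-1}-z_{j-1}\|b_j\|\,Tq_j-z_{j-1}\nu_j.$$

The two coefficients have absolute values at most $5/4$ and $3/20$. Thus $Y=TQ\Gamma+Y'$, where $Q=[q_0,\dots,q_{k-1}]$, $\Gamma$ is bidiagonal with $\|\Gamma\|\le2$, and (3.7) applies to $Y'$. It follows that $\Delta(Y)\le C^k\Delta(TQ)$.

Write $TQ=T_1Q_1+T_2Q_2$, where $Q_1,Q_2$ are the two blocks of $Q$. Both are contractions, and only the first $k$ columns of $T_2$ occur. Let the $m$ columns of $Z$ be an orthonormal basis of the range of $DU_S$. The range of $Q_1$ lies in the span of $Du_0,\dots,Du_{k-1}$. So $T_1(I-ZZ^T)Q_1$ has rank at most $k-m$ and norm at most one. Using (3.7) for $T_2$, we obtain

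$$\Delta(Y)\le C^kk^{2(k-m)}\Delta(T_1Z).$$

Any $m$ columns of $Y$ have volume at most $\prod_{i\le m}\mathrm{sv}_i(Y)\le k^{-2m}\Delta(Y)$. Consequently

$$\mathrm{vol}(U_S)\prod_{j\in S}z_{j-1}\le C^kk^{2(k-m)}\det(k^{-4}I+Z^TT_1^TT_1Z)^{1/2}.\tag{3.8}$$

Since $E=T_1D$,

$$\mathrm{vol}(DU_S)^2\det(k^{-4}I+Z^TT_1^TT_1Z)=\det\big(U_S^T(k^{-4}D^2+E^TE)U_S\big).$$

Put $d_k=0$ if $k>n$. Then $k^{-4}D^2+E^TE\preceq H+k^{-4}d_k^2I$, and $\sigma_i\ge d_i/i^2\ge d_k/k^2$ for $i\le m$. The last determinant is therefore at most $2^m(\sigma_1\cdots\sigma_m)^2\mathrm{vol}(U_S)^2$. Multiply (3.8) by $\mathrm{vol}(DU_S)$, cancel $\mathrm{vol}(U_S)$, and bound each remaining $z_j$ by $3/2$. ∎

**THEOREM 3.3.** *Assume (3.1). Let $\sigma$ be given by (3.6), and let $N$ be the rank of $D$. Then the iterates of Algorithm 3.1 satisfy*

$$r_k\le\epsilon\,R_k(C\sigma,CL\epsilon),\qquad k\ge0.\tag{3.9}$$

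*They converge q-superlinearly, with r-order at least $\tau_N$, and for every $k\ge0$,*

$$r_{k+1}\le r_k/7,\qquad r_{k+N+2}\le Lr_k^2.\tag{3.10}$$

*Proof.* We need only consider nonzero errors. Combine (3.2), (3.5) and Lemma 3.2. The sum in (3.5) has $2^k$ terms and the $w_j$ decrease, so

$$r_k\le C^k\epsilon\max_m\sigma_1\cdots\sigma_m\prod_{j<k-m}(k^2w_j).$$

Since $w_j\le\frac87k^2Lr_j$, Lemma 2.2(a) with $t_j=r_j/\epsilon$ gives (3.9).

Next, $\sum z_k^2\le\|T\|_F^2<\infty$ and $\|b_k\|\le1$. By (3.2) the convergence is q-superlinear.

For $l\ge1$, the product of the $\|b_j\|$ over $k\le j<k+N+l$ is at most the volume of the corresponding $\hat u_j$. Expand this volume as in (3.5). Only sets with $|S|\le N$ contribute, and all $\|Du_j\|$ and $w_j$ are at most $1/14$. So the volume is at most $2^{(N+l)/2}14^{-N}w_k\cdots w_{k+l-1}$. As $r_{j+1}\le2\|b_j\|r_j$, we get

$$r_{k+N+l}\le r_k\prod_{j=k}^{k+l-1}\big(4(j+1)^2Lr_j\big).\tag{3.11}$$

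Take $l=2$. The bounds $16Lr_{k+1}\le7^{-k-1}$ and $(k+1)^2(k+2)^2\le7^{k+1}$ give (3.10).

Finally, let $1<t<\tau_N$, and choose $\theta>0$ with $t^N(t-1)<1-\theta$. The positive numbers $A_j=-\log(Lr_j)$ satisfy $A_j/j\to\infty$. For a large fixed $k$ and all $K>k+N$, (3.11) therefore gives $A_K\ge(1-\theta)\sum_{j=k}^{K-N-1}A_j$. For large $K$ we also have $(1-\theta)\sum_{j=k}^{K-N-1}t^j\ge t^K$. By induction $A_K/t^K$ is bounded away from zero. ∎

**COROLLARY 3.4.** *Assume (1.3), and that the ball $\|x-x^*\|\le\epsilon$ lies in $\Omega$ and contains $x_0\neq x^*$. Suppose that $\|B_0-F'(x_0)\|\le\delta$ and $\|J^{-1}\|(\delta+\alpha\epsilon)\le1/32$. Then Algorithm 3.1 with $D=I$ and $L=1/\|s_0\|$ converges q-superlinearly and $(n+2)$-step q-quadratically, with r-order at least $\tau_n$.*

*Proof.* We may take $\epsilon=r_0$. Then $\|E\|\le1/32$, and the derivation of (3.4) applies to the first step. Hence the pair $D=I/20$, $L=1/(20\|s_0\|)$ satisfies (3.1). This pair produces the same iterates. ∎

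## 4. A lower bound and the minimax error.

We build $F$ while the method runs, in the manner of [3] and of the resisting oracles of Nemirovsky and Yudin [14]. A method may probe single columns at any distance from its current estimate. We handle this by tracking volumes that measure how much of the value and slope of $F$ is still undetermined.

Fix a profile $a$ with $0<\eta=\|a\|\le1$ and a profile $\sigma$ admissible for it. Put $\hat a=a/\eta$. The auxiliary notation of section 3 is not used in this construction.

**LEMMA 4.1.** *There is a $p\times n$ matrix $A$, with $p\ge n$, such that*

$$\sum_l|A_{li}|\le a_i/\eta,\qquad\tfrac13|\hat a^Tx|\le\|Ax\|\le\|x\|,\qquad\eta\,\mathrm{sv}_i(A)\ge\sigma_i/6.$$

*Proof.* Put $b_i=\sigma_i/2$. Go through $i=n,n-1,\dots,1$. Whenever $b_i>a_i$, put unused indices $l\ge i$ into a set $I_i$ until $\sum_{l\in I_i}a_l^2\ge b_i^2$. This sum is then at most $2b_i^2$. Enough indices are available, because the unused $a_l^2$ with $l\ge i$ sum to at least $\sum_{l\ge i}a_l^2-2\sum_{l>i}b_l^2\ge b_i^2$.

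Let $3\eta A$ have the rows $a_ie_i^T$ for $1\le i\le n$, the row $a^T$, and one row $\sum_{l\in I_i}a_le_l^T$ for each set $I_i$. The $I_i$ are disjoint, which gives the column bounds and hence $\|A\|\le1$. The row $a^T$ gives the lower bound on $\|Ax\|$.

Fix $m$. For $i\le m$, select the row $a_ie_i^T$ if $a_i\ge b_m$. Otherwise select the row of $I_i$, which exists and contains only indices with $a_l<b_m$. These $m$ rows have disjoint supports and norms at least $b_m$. Thus $\mathrm{sv}_m(3\eta A)\ge b_m$. ∎

Let $\gamma=1/100$ and $V=R\times R^p$. To $v=(v_0,v')\in V$ associate the affine function

$$\ell_v(x)=\gamma\,(v_0+\eta\,v'^TAx).$$

At the start of stage $j$ we have the following data:

- a point $\xi_j$, and an inner product $\langle\cdot,\cdot\rangle$ on $V$ with norm $|\cdot|$;
- a finite list of smooth scalar functions $\phi_l$;
- for each $l$, vectors $X_l,Y_l\in R^n$, a weight $t_l>0$ and a linear functional $\lambda_l$ on $V$.

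From these data we form

$$G_j(x)=x-\sum_lX_l\phi_l(x),\qquad g_v=\sum_l\lambda_l(v)\phi_l,$$

$$\rho_j=\max_{|v|=1}\ell_v(\xi_j)>0,\qquad Z_j=\{x:\|A(x-\xi_j)\|\le2\rho_j\}.$$

We maintain three properties.

**(P1)** $G_j(\xi_j)=0$, $\|X_l\|\le8$ and $\|Y_l\|<2$.

**(P2)** $\|v\|\le|v|$ and $\sum_l\lambda_l(v)^2/t_l^2\le|v|^2$.

**(P3)** Every $g_v$ vanishes at the earlier queries $p_0,\dots,p_{j-1}$, and none of these lies in $Z_j$. On $Z_j$, every $\phi_l$ is affine and $g_v=\ell_v$.

Initially $\xi_0=0$, the norm is Euclidean, $\phi_0=\gamma$, and $\phi_l=\gamma\eta(Ax)_l$ for $1\le l\le p$. The $\lambda_l$ are the coordinates on $V$, and $t_l=1$, $X_l=Y_l=0$. Then (P1)–(P3) hold and $\rho_0=\gamma$.

At stage $j$, let $v^0$ be the unit vector that attains $\rho_j$, and put $s=\nabla\ell_{v^0}$. The orthogonal complement of $v^0$ is $\{v:\ell_v(\xi_j)=0\}$. A singular value decomposition of $v\mapsto\nabla\ell_v$ on this complement gives orthonormal $v^1,\dots,v^n$ and orthonormal $u_1,\dots,u_n\in R^n$ with

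$$\nabla\ell_{v^i}=\mu_iu_i,\qquad\mu_1\ge\dots\ge\mu_n\ge0.$$

By (P2) and $A\ne0$, we have $\|s\|\le\gamma$ and $0<\mu_1\le\gamma$.

Fix a smooth radial function $\chi$ on $R^p$ that equals $1$ for $\|\zeta\|\le1/36$ and $0$ for $\|\zeta\|\ge1/18$. Its value, gradient and Hessian can be bounded in norm independently of $p$. Let $K\ge1$ be an absolute constant, to be fixed in Lemma 4.2.

**ALGORITHM 4.1** (stage $j$ of the construction). *Given the query $p_j$, choose a unit vector $q\in V$ such that $g_v(p_j)=0$ whenever $\langle v,q\rangle=0$. Put $q_i=\langle v^i,q\rangle$.*

1. *Choose $h$ with $\|h\|\le1$ such that both $h$ and $-h$ satisfy*
$$|q_1/\mu_1-q_0u_1^Th|\ge|q_0|/6,\qquad|\hat a^T(p_j-\xi_j-\rho_jh)|\ge\rho_j/6.\tag{4.1}$$
*Put $y=G_j'(\xi_j)h/(1+s^Th)$, with the sign of $h$ chosen so that $\sum_l\lambda_l(v^0)Y_l^Ty/t_l\le0$. Add $\lambda_l(v^0)y$ to $X_l$ and $\lambda_l(v^0)y/t_l$ to $Y_l$. Thus $G_{j+1}=G_j-y\,g_{v^0}$. Set $\xi_{j+1}=\xi_j+\rho_jh$, and answer the query with $G_{j+1}(p_j)$.*

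2. *Put $\theta_j=\gamma\eta\rho_j/(K(j+1)^2)$. Replace each $\lambda_l(v)$ by $\lambda_l(v-\langle v,q\rangle q)$. Append the function*
$$\phi(x)=\theta_j\,\chi\big(A(x-\xi_{j+1})/\rho_j\big)\,\ell_q(x),$$
*with functional $\langle v,q\rangle/\theta_j$, weight $1$ and zero vectors. Add $(\theta_j^{-2}-1)\langle v,q\rangle^2$ to $|v|^2$.*

3. *For each $l$ with $\|Y_l\|\ge2$ in turn, add $3\lambda_l(v)^2/t_l^2$ to $|v|^2$, then halve $t_l$ and set $Y_l=0$.*

4. *Add $(72\,\ell_v(\xi_{j+1})/\rho_j)^2$ to $|v|^2$.*

The sign rule in step 1 is the standard greedy rule for balancing vectors. Together with step 3, it controls every column separately with constants independent of $n$ and $k$.

**LEMMA 4.2.** *Every stage can be carried out and preserves (P1)–(P3), and $\rho_{j+1}\le\rho_j/72$. At most $k$ halvings occur in the first $k$ stages. Each $G_j$ agrees with all earlier answers. Column $i$ of $G_j'-I$ has norm and Lipschitz constant at most $a_i/4$.*

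*Proof.* We argue by induction on the stage.

*Choice of $h$.* Take a unit vector $e$ bisecting $u_1$ and one of $\pm\hat a$, so that $|u_1^Te|=|\hat a^Te|=\omega\ge2^{-1/2}$. Try $h=\pm te$ with $t\in\{0,\frac12,1\}$. Each condition in (4.1), required for both signs, is either void or says that $\omega t$ is at distance at least $1/6$ from a given number. The three values $\omega t$ are more than $1/3$ apart. So each condition excludes at most one $t$, and some $t$ remains.

*Derivatives.* We have $|\ell_v(\xi_{j+1})|\le(1+\gamma)\rho_j|v|$. The function appended at stage $j$ equals $\Phi(A(x-\xi_{j+1}))$, where

$$\Phi(\zeta)=\theta_j\chi(\zeta/\rho_j)\big(\ell_q(\xi_{j+1})+\gamma\eta\,q'^T\zeta\big)$$

and $q'$ is the $R^p$ component of $q$. As $\|q'\|\le1$, we have $\|\nabla\Phi\|\le K\theta_j$ and $\|\nabla^2\Phi\|\le K\theta_j/\rho_j$ for an absolute constant $K\ge1$, which we now fix.

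By Lemma 4.1, both the size and the Lipschitz constant of $\partial_i\phi$ are at most $\gamma a_i/(j+1)^2$. The initial functions are affine, with $\sum_l|\partial_i\phi_l|\le\gamma a_i$. Thus $\|X_l\|\le8$ implies the asserted column bounds, because $8\gamma(1+\pi^2/6)<1/4$. In particular $\|G_j'\|\le5/4$, and so $\|y\|\le2$.

*Property (P1).* Since $\xi_{j+1}\in Z_j$,

$$G_{j+1}(\xi_{j+1})=\rho_jG_j'(\xi_j)h-\rho_j(1+s^Th)y=0.$$

By (P2), the squared norms of the increments of the $Y_l$ sum to at most $4$. By the sign rule, $\sum\|Y_l\|^2$ then increases by at most $4$ in a stage. Each halving lowers this sum by at least $4$, which bounds the number of halvings.

No $\|Y_l\|$ ever exceeds $4$, and the change in $X_l$ since the last halving of $t_l$ is $t_lY_l$. Hence $\|X_l\|\le4(1+\frac12+\cdots)=8$.

*Property (P2).* The norm never decreases. After step 2 its square is $|v-\langle v,q\rangle q|^2+\langle v,q\rangle^2/\theta_j^2$, in terms of the old inner product. Thus step 2 preserves the second inequality of (P2). Step 3 adds the same amount to both sides, and step 4 increases the right side.

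*Property (P3).* Step 4 ensures $\rho_{j+1}\le\rho_j/72$. So $Z_{j+1}$ lies in the set where the new cutoff equals $1$. The support of the cutoff lies in $Z_j$, and the cutoff vanishes at $p_j$ by (4.1) and Lemma 4.1. It therefore vanishes at $p_0,\dots,p_j$.

The new $g_v$ is the old $g_{v-\langle v,q\rangle q}$ plus $\langle v,q\rangle\ell_q$ times the cutoff. Both terms vanish at $p_0,\dots,p_j$, and their sum is $\ell_v$ on $Z_{j+1}$. This proves (P3). Finally, step 1 changes $G_j$ by a multiple of $g_{v^0}$, so no earlier answer changes. ∎

For $0\le m\le n$, consider the $m+1$ functionals

$$v\mapsto\ell_v(\xi_j),\qquad v\mapsto b_i^T\nabla\ell_v\quad(1\le i\le m).$$

Let $W_m(j)$ be their largest volume in the dual of $(V,|\cdot|)$, over all orthonormal $b_1,\dots,b_m\in R^n$. This volume is the largest absolute determinant obtained by evaluating the functionals on $m+1$ orthonormal vectors of $V$. In the basis chosen above, $W_m(j)=\rho_j\mu_1\cdots\mu_m$.

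**LEMMA 4.3.** *If stage $j$ has $N_j$ halvings, then*

$$W_m(j+1)\ge c\,2^{-N_j}\theta_jW_m(j)\qquad(0\le m\le n),\tag{4.2}$$

$$W_{m-1}(j+1)\ge c\,2^{-N_j}W_m(j)\qquad(1\le m\le n).\tag{4.3}$$

*Proof.* Suppose that adding the square of one functional to $|v|^2$ enlarges the norm by at most a factor $\kappa$. The dual norm then contracts in one direction only, so every volume falls by at most the factor $\kappa$. We may take $\kappa=1/\theta_j$ in step 2, $\kappa=2$ for each halving, and $\kappa=145$ in step 4.

Assume $W_m(j)>0$. Let $\bar h$ be the projection of $h$ onto $\mathcal U=\mathrm{span}(u_1,\dots,u_m)$, and put $\beta=1+s^T(h-\bar h)$. Then $|\beta-1|\le\gamma$. On $v^0,\dots,v^m$, the value at $\xi_{j+1}$ and the slope along $b\in\mathcal U$ are represented by the rows

$$\rho_j\,(1+s^Th,\ \mu_1u_1^Th,\dots,\mu_mu_m^Th),\qquad(s^Tb,\ \mu_1u_1^Tb,\dots,\mu_mu_m^Tb).$$

With $b=u_1,\dots,u_m$ the determinant is $\beta W_m(j)$. Accounting for steps 2–4 proves (4.2).

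For (4.3), let $\bar q=(q_0,\dots,q_m)$. If this vector is zero, use $(0,1,0,\dots,0)$ in its place. In either case, the hyperplane orthogonal to $\bar q$ in $\mathrm{span}(v^0,\dots,v^m)$ is orthogonal to $q$, so step 2 does not change its norm. Evaluate the value functional and $m-1$ slope functionals on an orthonormal basis of this hyperplane. Up to sign, the resulting determinant is that of their $m$ rows together with the row $\bar q/\|\bar q\|$.

Put $z=\sum_{i=1}^m(\bar q_i/\mu_i)u_i$, and take out the factors $\rho_j,\mu_1,\dots,\mu_m$ and $1/\|\bar q\|$. A column operation turns the rows into

$$(q_0-s^Tz,\ z),\qquad(\beta,\ \bar h),\qquad(0,\ b_i)\quad(1\le i<m).$$

Choose orthonormal $b_i\in\mathcal U$ orthogonal to $\beta z-(q_0-s^Tz)\bar h$. After step 2 the volume is then at least

$$W_m(j)\,\frac{\|\beta z-(q_0-s^Tz)\bar h\|}{\|\bar q\|}\ \ge\ W_m(j)\,\frac{\|z-q_0\bar h\|-2\gamma\|z\|}{|q_0|+\gamma\|z\|}.$$

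Let $\vartheta=\|z-q_0\bar h\|$. By (4.1), $|q_0|\le6\vartheta$; this is trivial if $\bar q$ was replaced, since then $q_0=0$. Hence $\|z\|\le7\vartheta$, and the last fraction is at least $(1-14\gamma)/(6+7\gamma)>1/8$. Accounting for steps 3 and 4 proves (4.3). ∎

**THEOREM 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\alpha_1\ge\dots\ge\alpha_n\ge0$ and $0<\alpha\epsilon\le1/128$, and put $a=\epsilon(\alpha_1,\dots,\alpha_n)$. Then the deterministic minimax error on $\mathcal F$ satisfies*

$$\epsilon\,M_k(ca)\le\mathrm{Err}_k\le\epsilon\,M_k(Ca)\qquad\text{for every }k\ge1.\tag{4.4}$$

*Algorithm 3.1 attains the upper bound for all $k$ at once, with*

$$L=2\alpha,\qquad d_i=6\min_{1\le l\le i}l\,\bar a_l,\qquad\text{where }\ \bar a_l=\Big(\sum_{j\ge l}a_j^2\Big)^{1/2}.$$

*The lower bound already holds for the infinitely differentiable members of $\mathcal F$.*

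*Proof.* *Upper bound.* For $F\in\mathcal F$ we have $\|(J-I)e_i\|\le2a_i$. Hence $\|J^{-1}\|\le2$ and $\|Ee_i\|\le4a_i$. Summing over the indices with $a_i>0$,

$$\sum_i\frac{36a_i^2}{d_i^2}\le\sum_i\sum_{l\le i}\frac{a_i^2}{l^2\bar a_l^2}\le\frac{\pi^2}6.$$

The Cauchy–Schwarz inequality gives $\|Ev\|\le4\sum a_i|v_i|\le\|Dv\|$. Also $d_1=6\|a\|\le1/16$ and $L\epsilon=2\|a\|$, so (3.1) holds.

The $i$th diagonal entry of the matrix $H$ in (3.6) is at most $16a_i^2+36\bar a_i^2/i^2$. The sum of the $n-l+1$ smallest eigenvalues of $H$ is at most the sum of its last $n-l+1$ diagonal entries. It is therefore at most $(16+6\pi^2)\bar a_l^2\le81\bar a_l^2$. Thus the profile in Theorem 3.3 is admissible for $9a$, and (3.9) gives $r_k\le\epsilon M_k(Ca)$. The point $x_k$ depends only on $F(x_0),\dots,F(x_{k-1})$.

*Lower bound.* Passing to $F(\epsilon x)/\epsilon$, we may take $\epsilon=1$ and $\alpha_i=a_i$. Fix a method and an admissible $\sigma$. Run stages $0,\dots,k$, treating the output $p_k$ as a last query.

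By Lemma 4.2 and $\|\xi_{k+1}\|\le\sum\rho_j\le1$, the smooth function $F=G_{k+1}$ belongs to $\mathcal F$. It agrees with all answers, so the method returns $p_k$ on it. Its zero is $x^*=\xi_{k+1}$, and (4.1) gives $\|p_k-x^*\|\ge\rho_k/6$.

Let $1\le i\le k$ and $0\le m\le\min\{i,n\}$. Apply (4.2) in the first $i-m$ stages and (4.3) in the next $m$. These stages contain at most $i$ halvings, so

$$\rho_i=W_0(i)\ge C^{-i}\,W_m(0)\prod_{j<i-m}\theta_j.$$

By Lemma 4.1, $W_m(0)\ge\gamma(\gamma/6)^m\sigma_1\cdots\sigma_m$. Also $\theta_j\ge c\,i^{-2}\eta\rho_j$. Lemma 2.2(b), applied to the sequence $\rho_i/\gamma$, yields

$$\|p_k-x^*\|\ge\frac\gamma6R_k(\sigma/\lambda,\eta/\lambda)$$

with $\lambda$ absolute. Since $k\ge1$, Lemma 2.1 absorbs the factor $\gamma/6$ into $\lambda$. Maximizing over $\sigma$ completes the proof. ∎

## 5. Examples and comparisons.

We evaluate (4.4) in three cases. The symbol $\asymp$ means equality up to positive factors independent of $k$ and $n$.

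**COROLLARY 5.1.** *Let $\alpha\epsilon$ be below a suitable absolute constant, and let $1\le k\le n$.*

*(a) If all $\alpha_i$ are equal, then $(\mathrm{Err}_k/\epsilon)^{1/k}\asymp\alpha\epsilon/\sqrt k$, with absolute factors.*

*(b) If $\alpha_i=\alpha_1i^{-s}$ with $s>1/2$, then $(\mathrm{Err}_k/\epsilon)^{1/k}\asymp\alpha_1\epsilon\,k^{-s}$, with factors depending only on $s$.*

*(c) If $\alpha_i=\alpha_1\exp(2-2^i)$, then $\log\log(\epsilon/\mathrm{Err}_k)\asymp\sqrt{k\log k}$ for large $k$. The factors and the threshold depend only on $\alpha_1\epsilon$.*

*Proof.* It suffices to estimate $M_k(a)$ for profiles of these shapes with $\eta=\|a\|\le1/2$. Then $R_j\le2^{-j}$ by Lemma 2.1.

(a) The squares of the $k$ factors of any product in (2.2) sum to at most $3\eta^2$. Hence $R_k\le(3\eta^2/k)^{k/2}$. Conversely, the profile with $k$ entries $\eta/\sqrt k$ is admissible.

(b) Admissibility at the index $\lceil i/2\rceil$ gives $\sigma_i\le C_sa_1i^{-s}$. Also $\eta R_j\le C_sa_1(j+1)^{-s}$. Since $m!(k-m)!\ge2^{-k}k!$, we get $R_k\le(2^sC_sa_1)^k(k!)^{-s}$. Conversely, take $\sigma=a$.

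(c) Put $A_j=-\log R_j$, fix $1\le m\le k$, and write $\tau=\tau_m$. From $\tau^m(\tau-1)=1$ we get $\tau^m\le m+1$ and $\sum_{j<i-m}\tau^j=\tau^i-\tau^m$ for $i\ge m$.

For $\sigma=a$ and $i\le k$, the product with $\min\{m,i\}$ factors from $\sigma$ gives $A_i\le\Lambda+\sum_{j<i-m}A_j$, where $\Lambda=O(2^m+k)$. By induction $A_k\le\Lambda\tau^k$.

Now let $\sigma$ be any admissible profile, so that $\sigma_{m+1}\le\exp(2-2^{m+1})$. If the maximum defining $R_i$ uses more than $m$ factors from $\sigma$, then $A_i\ge2^m$. Otherwise $A_i\ge i\log2+\sum_{j<i-m}A_j$. By convexity, $\tau^i-1\le i$ for $i\le m$. Induction now gives $A_i\ge\min\{2^m,(\tau^i-1)/3\}$.

Since $\log\tau_m\asymp(\log m)/m$ for $m\ge2$, the choice $m=\lceil\sqrt{k\log k}\,\rceil$ proves (c). ∎

These results compare with earlier ones as follows.

(1) Under the hypotheses of [10], Corollary 3.4 squares the error with $n+2$ function values. The count for the CSSCC method is $2n-2$, which is larger for $n\ge5$. No size test on the steps is needed.

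(2) Over two function values, the r-order bound is $\tau_n^2$ in place of $\tau_{n-2}$. This is larger for every $n\ge2$, because $t=\tau_n$ satisfies $(t^2)^{n-2}(t^2-1)=t^{n-4}(t+1)>1$. The number $\tau_n$ is the classical secant order. In (2.2) it describes only the final phase: once all $n$ entries of $\sigma$ have been used, $R_{k+1}=\eta R_kR_{k-n}$.

(3) By Corollary 5.1(a), no deterministic method improves on the form $(q/\sqrt k)^k$ of [11] when the $\alpha_i$ are equal and $k\le n$. By part (b), that form is not optimal when the $\alpha_i$ decay like $i^{-s}$ with $s>1/2$.

(4) In case (c), the product $a_1\cdots a_k$ suggested by the linear theory would give $\log\log(\epsilon/\mathrm{Err}_k)\asymp k$. The true rate is much slower, even for $k\le n$. Neither a product of singular values nor a fixed order describes it.

## 6. Concluding remarks.

Theorem 4.4 replaces an asymptotic rate for one method by matching bounds for all deterministic methods on the class $\mathcal F$, at every number of function values. The bounds match in the sense that they differ by an absolute factor in the argument $a$. Their ratio is not bounded as $k$ grows, and we have not optimized the constants.

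The analysis assumes exact arithmetic, and we report no numerical experiments. The optimal weights require $\epsilon$ and the $\alpha_i$; for the choice in Corollary 3.4 we do not claim (4.4). The lower bound does not cover randomized methods, or methods that are given $F'(x_0)$ exactly.

## REFERENCES

[1] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[2] M. Bierlaire, F. Crittin, and M. Thémans, *A multi-iterate method to solve systems of nonlinear equations*, European Journal of Operational Research, 183 (2007), pp. 20–41.

[3] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numerische Mathematik, 20 (1973), pp. 327–341.

[4] D. Gay, *Some convergence properties of Broyden's method*, SIAM Journal on Numerical Analysis, 16 (1979), pp. 623–630.

[5] P. Gill, G. Golub, W. Murray, and M. Saunders, *Methods for modifying matrix factorizations*, Mathematics of Computation, 28 (1974), pp. 505–535.

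[6] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM Journal on Numerical Analysis, 24 (1987), pp. 684–705.

[7] A. Griewank, S. Schlenkrich, and A. Walther, *Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps*, Optimization Methods and Software, 23 (2008), pp. 215–225.

[8] J. Jankowska, *Theory of multivariate secant methods*, SIAM Journal on Numerical Analysis, 16 (1979), pp. 547–562.

[9] J. Kumada, N. Marumo, and A. Takeda, *Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[10] G. Li and T. Liu, *A column-secant update technique for solving systems of nonlinear equations*, Report CRPC-TR91182, Rice University, 1991.

[11] D. Lin, H. Ye, and Z. Zhang, *Explicit superlinear convergence rates of Broyden's methods in nonlinear equations*, arXiv:2109.01974.

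[12] J. M. Martínez, *Three new algorithms based on the sequential secant method*, BIT, 19 (1979), pp. 236–243.

[13] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM Journal on Numerical Analysis, 34 (1997), pp. 513–516.

[14] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] J. Ortega and W. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[16] S. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, 1975.
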